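# A Polynomial Poincaré Theorem and the Minimum Distortion of Ball-Homeomorphic Constraint Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Homeomorphic projection repairs an infeasible neural-network (NN) prediction through a homeomorphism between the constraint set and a unit ball. Its optimality guarantee scales with the distortion of that homeomorphism. For general non-convex sets, however, the theorems that supply the homeomorphism give no estimate of its distortion. In this paper, we determine the minimum distortion, up to polynomial equivalence, for every regular ball-homeomorphic set in each dimension $n\ge6$. Beyond local regularity, only two quantities of the triangulated boundary matter: the cost of contracting loops, and the smallest nonzero singular value of the boundary matrices. The result rests on a polynomial bi-Lipschitz form of the generalized Poincaré conjecture, which we prove in all dimensions at least five. The idea is to (i) perform all Whitney moves of one dimension simultaneously, and then (ii) join two coordinate balls by a self-similar construction. As a consequence, after one slack variable is added in dimension $n\ge5$, the minimum distortion is polynomially equivalent to the best Lipschitz constant of any retraction onto the constraint set.

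**Keywords:** constrained optimization, feasibility, distortion, quantitative topology, Poincaré conjecture

## 1. Introduction

NNs can predict solutions of constrained optimization problems quickly, but their predictions may violate the constraints. Liang, Chen, and Low (2024) introduced *homeomorphic projection* (HP) to repair such predictions. HP transports the problem to a unit ball, corrects the point there, and transports it back. The resulting loss is bounded in terms of the distortion of the transport. This led those authors to pose the *minimum distortion homeomorphic* (MDH) mapping problem.

To recognize non-convex sets as balls in high dimension, they appeal to Smale (1962). That theorem is qualitative. It does not tell us when the optimal value of the MDH problem is moderate, or what makes it large. We answer both questions. Our contributions are as follows.

▷ In Sec. 4.1, we characterize the optimal value of the MDH problem up to polynomial equivalence, for all regular ball-homeomorphic sets in dimension $n\ge6$.

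▷ In Sec. 4.2, we establish the underlying polynomial Poincaré theorem. A homotopy sphere of dimension at least five is bi-Lipschitz to the round sphere, with distortion polynomial in its size and filling constants.

▷ In Sec. 5, we compare HP with all Lipschitz retractions onto the constraint set. One slack variable makes HP polynomially competitive with each of them when $n\ge5$. With $n+1$ slack variables, the degree of the polynomial is independent of the dimension.

**Table 1:** Results on mapping a set to a ball.

| Approach (see Sec. 2) | General non-convex balls | Information on distortion |
|---|---|---|
| Gauge and radial maps | ✗ | Explicit upper bounds |
| Homeomorphic projection | ✓ | Taken as a parameter |
| Generalized Poincaré theorem | ✓ | Existence only |
| Lipschitz Schoenflies theorem | ✓ | Needs a parametrized collar |
| **This paper** | ✓ | Polynomially matching bounds |

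## 2. Related Work

**Feasibility layers.** Gauge and radial maps handle convex constraints (Tabas and Zhang, 2022; Schneider and Kuhn, 2026). HP extends this idea to ball-homeomorphic sets. Other non-convex schemes use learned interior points (Liang and Chen, 2025) or autoencoders (Chzhen and Donti, 2026). These works do not estimate the MDH value of a general non-convex set.

**Recognition of spheres.** The high-dimensional Poincaré conjecture was proved by Smale (1961), Stallings (1960), and Zeeman (1962). We follow Stallings's plan of placing two dual skeleta in balls. Our separation lemma is a quantitative form of the Whitney trick (Whitney, 1944). For submanifolds, its qualitative content is classical (Hatcher and Quinn, 1974).

**Schoenflies theorems.** A collared sphere in Euclidean space bounds a ball (Mazur, 1959; Brown, 1960; Morse, 1960). Gehring (1967) and Gauld and Väisälä (1979) give quasiconformal and Lipschitz versions. Our Lemma 11 is this classical construction with its constants tracked.

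**Quantitative topology.** Gromov (1999) asked for the geometric cost of existence theorems in topology. Nearly linear volume bounds are known for bordisms (Chambers et al., 2018; Manin and Weinberger, 2023), using the random general position method of Gromov and Guth (2012). Those results bound a filling manifold and do not estimate a homeomorphism. Nabutovsky (1995) showed that straightening a hypersphere of dimension at least five can cost more than any recursive function of its size and thickness.

In summary, local geometry alone does not give effective control. To our knowledge, no earlier result identifies additional quantities that determine the distortion up to polynomials.

## 3. Settings and Open Issue to Address

We fix the input parameter of the optimization problem and write its constraint set as
$$\mathcal K=\{x\in\mathbb R^n: g(x)\le0\},\qquad g=\max_i g_i .$$
A set with a cusp can have infinite distortion, so we impose a quantitative constraint qualification.

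**Assumption 1 (Regularity)** *For some $P\ge\max\{n,2\}$, the function $g$ is $P$-Lipschitz, $\mathcal K\neq\emptyset$, and $\{g\le1/P\}\subseteq\mathcal B(0,P)$. Whenever $|g(x)|\le1/P$, there is a unit vector $e(x)$ with $\langle\nabla g,e(x)\rangle\ge1/P$ almost everywhere on $\mathcal B(x,1/P)$.*

Corners are allowed. A nonempty compact set given by $C^1$ inequalities under the Mangasarian–Fromovitz condition satisfies Assumption 1 for some $P$, after modifying $g$ away from the set.

Let $\mathcal B$ denote the closed unit ball and $\mathcal S^m$ the unit $m$-sphere. Distances are Euclidean unless stated otherwise.

**Definition 2 (Minimum distortion)** *The distortion of an embedding $\Phi$ is $\mathrm{Lip}(\Phi)\,\mathrm{Lip}(\Phi^{-1})$. Let $D_{\mathcal B}(\mathcal K)$ be its infimum over homeomorphisms of $\mathbb R^n$ with $\Phi(\mathcal B)=\mathcal K$. For an $m$-manifold $M$, let $D_{\mathcal S}(M)$ be its infimum over homeomorphisms $\mathcal S^m\to M$.*

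Liang et al. measure distortion on a neighborhood of $\mathcal K$. Whichever neighborhood is used, the minimum distortion lies between $D_{\mathcal S}(\partial\mathcal K)$ and $D_{\mathcal B}(\mathcal K)$.

### 3.1 Open Issue: The Size of the Minimum Distortion

A map of small distortion lets us contract spheres in $\partial\mathcal K$ efficiently. The converse is the difficulty. A contraction may fold and collapse the set, whereas HP needs an invertible map with bounds in both directions. We ask whether efficient contractions always yield an efficient homeomorphism.

## 4. Characterizing the Minimum Distortion

### 4.1 Constraint Sets

**Definition 3 (Loop cost and spectral cost)** *Let $T$ be a finite, simply connected simplicial complex of dimension $m$. A move on an edge path inserts or deletes either an edge followed by its reverse, or the boundary loop of a triangle.*

- *The loop cost $a(T)\ge1$ is the least integer such that every simple closed edge path reduces to a constant path in at most $a(T)$ moves.*
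- *The spectral cost $b(T)\ge1$ is the least number such that all nonzero singular values of the boundary matrices $\partial_{k+1}$, $2\le k\le m/2$, are at least $1/b(T)$.*

Lemma 10 constructs from a grid a triangulation $T$ of $\partial\mathcal K$ with at most $P^{C(n)}$ simplices. We write $a,b$ for its costs.

**Theorem 4** *For every $n\ge6$ there is $C=C(n)$ such that every ball-homeomorphic set $\mathcal K\subset\mathbb R^n$ under Assumption 1 satisfies*
$$P^{-1}(ab)^{1/C}\;\le\;D_{\mathcal S}(\partial\mathcal K)\;\le\;D_{\mathcal B}(\mathcal K)\;\le\;(Pab)^{C}.$$

Appendix E contains the proof. Three **remarks** are in order. First, the theorem says that $\log(PD_{\mathcal B}(\mathcal K))$ and $\log(Pab)$ agree up to a factor depending only on $n$. Second, for fixed $n$, the spectral cost is a singular-value computation on matrices of polynomial size. Third, the nonzero eigenvalues of $\partial_{k+1}^{\mathsf T}\partial_{k+1}$ are at most $P^C$, and their product is a positive integer. Hence $b\le\exp(P^C)$ and, after enlarging $C$,
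$$D_{\mathcal B}(\mathcal K)\le \exp(P^C)\,a^C .$$
Any growth beyond a single exponential is therefore caused by loops.

### 4.2 Homotopy Spheres

The main step does not require a hypersurface.

**Definition 5 (Presentation)** *Let $M\subset\mathcal B(0,P)\subset\mathbb R^q$ be a closed connected smooth manifold, with $P\ge2$. A $P$-presentation of $M$ is a Euclidean simplicial complex $T\subset\mathbb R^q$ with at most $P$ simplices such that:*

- *the nearest-point projection $\pi$ onto $M$ is smooth on the $1/P$-neighborhood of $M\cup T$, with derivatives of orders one to four bounded by $P$;*
- *$\pi:T\to M$ is a $P$-bi-Lipschitz homeomorphism, and the barycentric coordinates on $T$ are $P$-Lipschitz.*

Every closed connected smooth manifold has a presentation for some $P$ (Whitney, 1957, Ch. IV).

**Theorem 6 (Polynomial Poincaré theorem)** *Let $M\subset\mathbb R^q$ be a homotopy sphere of dimension $m\ge5$ with a $P$-presentation $T$. Then, for $a=a(T)$, $b=b(T)$, and some $C=C(q)$,*
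$$P^{-1}(ab)^{1/C}\le D_{\mathcal S}(M)\le(Pab)^C .$$

There is also an intrinsic version. Let $\kappa(M)$ be the infimum of the numbers $\kappa$ such that every $L$-Lipschitz map $\mathcal S^k\to M$, $1\le k\le m/2$, has a $\kappa L$-Lipschitz extension to the ball.

**Corollary 7** *Let $M$ be a Riemannian homotopy sphere of dimension $m\ge5$ and volume $V$, with sectional curvatures in $[-1,1]$ and injectivity radius at least one. In the Riemannian distance, with $C=C(m)$,*
$$\kappa(M)/C\le D_{\mathcal S}(M)\le\big((2+V)\,\kappa(M)\big)^C .$$

Both statements are proved in Appendix E. They include exotic spheres, so the homeomorphism cannot in general be a diffeomorphism.

### 4.3 Outline of the Construction

Distortions multiply under composition. Removing intersections one at a time would therefore give only an exponential bound, even when there are polynomially many of them. Our construction composes a number of homeomorphisms that depends only on the dimension.

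We first turn the costs $a,b$ into efficient homotopies (Appendix D). Sequential operations are harmless here, because the costs of concatenated homotopies add.

Next, we must move the $k$-skeleton off a set of dimension $m-k$. Generically, only a one-dimensional family of homotopy tracks meets that set. These tracks sweep out a two-dimensional set, which is generically embedded when $m\ge5$. We show that it has an embedded neighborhood of inverse-polynomial width, and we slide along all of its tracks at once (Appendix C).

Induction on $k$ then covers $M$ by two balls (Appendix E). The Schoenflies construction joins them (Appendix B).

## 5. Performance Analysis

### 5.1 Optimality Loss and Slack Variables

Suppose $\Phi(\mathcal B)=\mathcal K$ and $\Phi$ has distortion $D$. Then HP with exact bisection is the $D$-Lipschitz retraction $\Phi\circ\mathrm{Proj}_{\mathcal B}\circ\Phi^{-1}$. It moves each prediction by at most $D$ times its distance to $\mathcal K$ (Liang et al., 2024, Corollary 11). Theorem 4 expresses the best such factor through the set itself.

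We now ask how much is lost by insisting on invertibility. Let $\lambda(\mathcal K)$ be the least Lipschitz constant of any map $\mathbb R^n\to\mathcal K$ that fixes feasible points. Define the lifted set
$$\mathcal K^{[j]}=\{(x,s)\in\mathbb R^n\times\mathbb R^j:\ g(x)+\|s\|^2\le0\},\qquad \mathcal K^{[0]}=\mathcal K .$$
Its projection onto the $x$-coordinates is $\mathcal K$, so lifting gives an equivalent optimization problem.

**Theorem 8** *Let $\mathcal K$ satisfy Assumption 1; it need not be ball-homeomorphic. Then*
$$\lambda(\mathcal K)\le D_{\mathcal B}(\mathcal K^{[j]})\le\big(P\,\lambda(\mathcal K)\big)^C$$
*in each of the following cases:*

1. *$j\ge1$ and $n+j\ge6$, with $C=C(n,j)$;*
2. *$j=n+1$, with an absolute constant $C$.*

The proof is given in Appendix F. We **remark** that the slack variable cannot be omitted. There are compact contractible smooth domains whose boundaries are not simply connected (Newman, 1948). They have finite $\lambda$ but are not balls. Thus one slack variable removes both the topological obstruction and any superpolynomial gap between HP and general retractions.

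### 5.2 Limitations

The exponents are not optimized, and except in Theorem 8(2) they depend on the dimension. Theorem 4 does not cover $n\le5$. The results concern the MDH problem over all homeomorphisms, for one input parameter at a time. They do not show that training an invertible NN finds the optimum. The comparison in Theorem 8 is with globally Lipschitz retractions, so it excludes discontinuous or purely local repair methods.

## 6. Conclusions and Future Directions

For regular ball-homeomorphic sets in dimension at least six, loop contraction and linear algebra determine the minimum distortion up to polynomials. The same holds for homotopy spheres of dimension at least five. Natural next questions are the optimal exponents, Lipschitz dependence on the input parameter, and a polynomial bi-Lipschitz $h$-cobordism theorem for reference sets other than the ball.

## Appendix A. Conventions and Smoothing

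A quantity is *controlled* if it is at most $P^C$. A *margin* is a positive number whose reciprocal is controlled. The exponent $C$ may change from line to line. It depends only on the ambient dimension and on the exponents in the hypotheses. In Lemmas 9, 10(1), 11, and 12, and in Appendix F.3, it does not depend on the dimension. When proving an estimate, we first enlarge $P$ to exceed the quantities on its right-hand side.

A map is *controlled* if its Lipschitz constant is. A *controlled embedding* or *controlled homeomorphism* must also have a controlled inverse. Two sets are *separated* if their distance is at least a margin. We use two elementary facts throughout.

**Gluing.** Suppose a continuous map on an arc of length $\ell$ is $L$-Lipschitz on each of countably many closed sets covering the arc. Then the images of the endpoints are at most $L\ell$ apart. To see this, compose with the distance from the first image point and compare Lebesgue measures. Consequently, a continuous map with a common controlled bound on countably many closed pieces is controlled on a convex set, a sphere, or a presented manifold. The same holds on a compact hypersurface with a tubular neighborhood of margin width, when the image has controlled diameter.

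**Simplicial approximation.** If the barycentric coordinates of a complex are controlled, its cover by open stars has a margin as Lebesgue number. A controlled map into it from a cube, or from a subcomplex times $[0,1]$, therefore has a simplicial approximation on a regular subdivision of controlled size. The straight-line homotopy to the approximation is controlled. In particular, a controlled null-homotopy of a subcomplex gives a chain null-homotopy with controlled integer entries. A controlled null-homotopy of an edge loop gives a reduction in a controlled number of moves.

**Lemma 9** *Let $g_0,g_1$ be continuous, let $c$ be a margin, and let $\{g_0\le c\}$ have controlled diameter. Suppose $g_0,g_1$, and a vector field $X$ of controlled norm, are controlled on the unit neighborhood of this set. Suppose also that $\langle\nabla g_i,X\rangle\ge c$ almost everywhere on $\{|g_0|<c\}$, for $i=0,1$. If $\sup|g_0-g_1|$ is below a sufficiently small margin, then a controlled ambient homeomorphism takes $\{g_0\le0\}$ onto $\{g_1\le0\}$.*

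**Proof** By Fubini's theorem and continuity, both functions increase at rate at least $c$ along every flow line of $X$ in $\{|g_0|<c\}$. For a small margin $r$, the flow thus gives a controlled embedding of $\{g_0=0\}\times[-r,r]$. Its image is a collar containing $\{|g_0|\le cr\}$.

In these coordinates, $\{g_1=0\}$ is the graph of a controlled function $\theta$ with $|\theta|\le r/2$. Outside the collar, $g_0$ and $g_1$ have the same sign. On each flow segment, use the piecewise linear map that fixes $\pm r$ and sends $0$ to $\theta$. ∎

**Lemma 10** *Under Assumption 1, the following hold for $j\ge0$.*

1. *There is a smooth $\tilde g$, with controlled derivatives of orders one to five, such that a controlled ambient homeomorphism takes $\mathcal K^{[j]}$ onto $\{\hat g\le0\}$, where $\hat g(x,s)=\tilde g(x)+\|s\|^2$. Moreover, $\|\nabla\hat g\|$ is at least a margin wherever $|\hat g|$ is below a suitable margin.*
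2. *If $M=\{\hat g=0\}$ is connected, it has a $P^C$-presentation $T$. This complex bounds a triangulated solid $\widehat T$ of controlled size, with controlled barycentric coordinates and a controlled homeomorphism to $\mathcal K^{[j]}$.*

**Proof** (1) Use a product mollifier supported in a ball of radius $r$. Its directional derivatives of order $i\le5$ have $L^1$-norm at most $(Cn/r)^i$, and $n\le P$.

Take a Borel choice of $e(x)$, extend it by zero, and mollify at radius $1/(2P^2)$ to obtain $X$. If $|g(x)|\le1/(2P)$, then $\langle\nabla g,X(x)\rangle\ge1/P$ almost everywhere on $\mathcal B(x,1/(2P))$. Hence the mollification $\tilde g$ of $g$ at a small margin satisfies $\langle\nabla\tilde g(x),X(x)\rangle\ge1/P$.

Let $\chi$ be a controlled cutoff equal to one on $\{|g|\le1/(4P)\}$ and zero on $\{|g|\ge1/(2P)\}$. Along the field $(\chi X,s)$, both lifted functions increase at rate at least $\chi/P+2\|s\|^2$. This is at least a margin near their zero levels, so Lemma 9 applies.

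(2) By the implicit function theorem, $M$ has a tubular neighborhood of margin width on which $\pi$ has controlled derivatives through order four.

Take the standard triangulation of a grid of mesh $\mu$, where $\mu$ is a small margin and $1/\mu$ is an integer. Round $\hat g$ at each vertex to a nearest odd multiple of $\mu^2$, and interpolate linearly to obtain $\bar g$. The supremum and the Lipschitz constant of $\bar g-\hat g$ are at most $P^C\mu$, with $C$ independent of $\mu$. Thus Lemma 9 applies with the field $\nabla\hat g$. Also, $\{\bar g=0\}$ is a controlled graph over $M$ in normal coordinates.

Intersect the grid simplices with $\{\bar g\le0\}$ and subdivide the resulting polytopes barycentrically, using vertex averages. This gives $\widehat T$ and its boundary $T$. All vertex coordinates are rational with controlled numerators and denominators. Every nonzero determinant of bounded order in them is therefore at least a margin in modulus, which controls the barycentric coordinates. ∎

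## Appendix B. The Schoenflies Construction

**Lemma 11** *Let $m\ge2$, and let $f$ be a controlled embedding of the shell $\{1\le\|x\|\le3\}\subset\mathbb R^m$ into $\mathbb R^m$. Then its restriction to $\Sigma=\{\|x\|=2\}$ extends to a controlled homeomorphism of $\mathbb R^m$.*

**Proof** Translate the image into a ball of controlled radius about the origin, and identify $\mathbb R^m\cup\{\infty\}$ with $\mathcal S^m$. The chordal distance is
$$\frac{2\|x-y\|}{\sqrt{(1+\|x\|^2)(1+\|y\|^2)}} .$$
Euclidean and chordal control therefore agree for maps that change $1+\|x\|$ by a controlled factor. This includes chordally controlled embeddings that fix $\infty$.

The two halves of the shell map to different sides of $f(\Sigma)$. We extend $f|_\Sigma$ over the side containing one half. The other side is treated identically.

*Step 1: normalization.* Apply a fixed Möbius map to the source and a rotation to the target sphere. We may then assume that the half-shell is $\mathcal S^m\setminus(B_1\cup B_2)$ and that $f(\infty)=\infty$. Here $B_1,B_2\subset\mathbb R^m$ are fixed open balls with disjoint closures, and $\partial B_2=\Sigma$. By the Jordan–Brouwer theorem, the complement of the image consists of two open sets $X_1,X_2$ with $\partial X_i=f(\partial B_i)$. They lie in a ball of controlled radius.

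Let $B_2'$ be a ball concentric with $B_2$ and containing $\overline B_1$. Let $B_1'$ be a translate of $B_1$, moved away from $B_2$ along the line of centers by a large controlled distance. Set
$$Y_1=f(B_1'),\qquad Y_2=\mathbb R^m\setminus f(\mathbb R^m\setminus B_2').$$
Their diameters have controlled bounds independent of the translation distance. We may therefore arrange that a hyperplane separates them, at distance at least one from each.

There is a controlled homeomorphism $h$, supported in a ball of controlled radius, with $h(B_i')=B_i$. It shrinks $B_2'$ radially and then slides $B_1'$ along a straight tube. The map
$$F=fhf^{-1}:\ \mathbb R^m\setminus(Y_1\cup Y_2)\to\mathbb R^m\setminus(X_1\cup X_2)$$
is a controlled homeomorphism. It is the identity outside a ball $Q$ of controlled radius whose interior contains the closures of all four sets.

*Step 2: repetition.* Place the origin on the separating hyperplane, at a controlled distance of at least ten radii from the center of $Q$. The balls $2^{-i}Q$, $i\in\mathbb Z$, are disjoint. Put
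$$\mathbf X=\bigcup_{i\ge0}2^{-i}(X_1\cup X_2),\qquad \mathbf Y=\bigcup_{i\ge0}2^{-i}(Y_1\cup Y_2).$$
Define $G:\mathbb R^m\setminus\mathbf Y\to\mathbb R^m\setminus\mathbf X$ by $G(x)=2^{-i}F(2^ix)$ in $2^{-i}Q$ for $i\ge0$, and by the identity elsewhere.

The directions of $\overline Y_1$ and $\overline Y_2$ are separated. Choose a controlled $\beta:\mathcal S^{m-1}\to[0,1]$ equal to zero on the former and one on the latter. Then $S(x)=2^{-\beta(x/\|x\|)}x$ is a controlled homeomorphism with $S(\mathbf Y\cup2Y_2)=\mathbf Y$. Consider
$$W=GSG^{-1}:\ \mathbb R^m\setminus(\mathbf X\cup2Y_2)\to\mathbb R^m\setminus\mathbf X .$$
For $i\ge0$, it equals $x$ on $\partial(2^{-i}X_1)$ and $x/2$ on $\partial(2^{-i}X_2)$. Extend it over these sets by the same formulas. We obtain a homeomorphism
$$W:\mathbb R^m\setminus2Y_2\to\mathbb R^m\setminus X_2$$
that equals $F(x/2)$ on $\partial(2Y_2)$. It changes $\|x\|$ by a bounded factor, which gives continuity at $0$ and $\infty$.

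The map $x\mapsto W(2f(h^{-1}(x)))$ takes $\mathcal S^m\setminus B_2$ onto $\mathcal S^m\setminus X_2$ and equals $f$ on $\Sigma$. Rescaling does not change Lipschitz constants, so this map and its inverse are uniformly controlled on countably many closed pieces.

*Step 3: gluing.* Return to the original coordinates and glue the two extensions. The result is a controlled homeomorphism of $\mathcal S^m$, and the preimage of $\infty$ is separated from $\Sigma$. Precompose with a controlled homeomorphism that fixes $\Sigma$ pointwise and sends $\infty$ to that preimage. A cone map on one side of $\Sigma$, combined if necessary with inversion in $\Sigma$, does this. The composite fixes $\infty$, so it is controlled on $\mathbb R^m$. ∎

**Lemma 12** *Let $M$ be a closed connected $m$-manifold, $m\ge2$, that is presented or is a hypersurface from Lemma 10(1).*

1. *If controlled embeddings $u_1,u_2:3\mathcal B\to M$ of the $m$-ball satisfy $u_1(\mathcal B)\cup u_2(\mathcal B)=M$, then there is a controlled homeomorphism $\mathcal S^m\to M$.*
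2. *If $M=\{\hat g=0\}$ admits a controlled homeomorphism from $\mathcal S^m$, then $D_{\mathcal B}(\{\hat g\le0\})$ is controlled.*

**Proof** (1) The map $f=u_2^{-1}u_1$ is defined on the shell. Let $F$ be the extension from Lemma 11. The set $u_2^{-1}(M\setminus u_1(\operatorname{int}2\mathcal B))$ is compact, has nonempty interior, and has boundary $f(\Sigma)$. It therefore equals $F(2\mathcal B)$. The maps $u_1$ and $u_2F$ agree on $\Sigma$, and they glue to a controlled homeomorphism from the double of $2\mathcal B$ onto $M$. That double is bi-Lipschitz to $\mathcal S^m$ with an absolute constant.

(2) Extend the homeomorphism along normals to a controlled embedding of a shell in $\mathbb R^{m+1}$, and apply Lemma 11. ∎

## Appendix C. Simultaneous Whitney Moves

For a presented manifold, let $A_k=\pi(T^{(k)})$ be the image of the $k$-skeleton, with $A_{-1}=\emptyset$. A set has *size exponent* $p$ if, for every $0<\delta\le1$, it is covered by at most $P^C\delta^{-p}$ balls of radius $\delta$.

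**Lemma 13 (Separation)** *Let $M$ be presented, with $m\ge5$ and $0\le k\le m-3$. Let $E\subset M$ be compact with size exponent $m-k$. Suppose $G:A_k\times[0,1]\to M$ is a controlled homotopy starting at the inclusion, and*
$$G(A_k\times\{1\})\cup G(A_{k-1}\times[0,1])$$
*is separated from $E$. Then there is a controlled homeomorphism $h$ of $M$ with $h(A_k)$ separated from $E$.*

**Proof** Write $J=[-1,2]$, $Z=A_k\times J$, $z=(y,t)$, and $z'=(y',t')$.

*Step 1: random smoothing.* Reparametrize $G$ to be stationary for $t\le1/4$ and for $t\ge3/4$. Extend $G(y,t)-y$ to a controlled map on $\mathbb R^{q+1}$ that vanishes for $t\le1/4$. Mollify it at a small margin $\epsilon$ to obtain $u$.

Let $w:\mathbb R^{q+1}\to\mathbb R^q$ and $v:\mathbb R^q\to\mathbb R^q$ be affine maps whose coefficients are independent and uniform in $[-\epsilon,\epsilon]$. Set
$$H(z)=\pi\big(y+u(z)+w(z)\big),\qquad \varphi(x)=\pi(x+v(x)),\qquad E'=\varphi(E).$$
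For small enough $\epsilon$, the following hold uniformly in $v$ and $w$.

- $H$ has controlled derivatives through order four on a margin neighborhood of $Z$.
- The maps $\varphi$ and $h_0(y)=\pi(y+w(y,0))$ differ from the identity of $M$ by $1/2$-Lipschitz maps. They are thus $2$-bi-Lipschitz, and onto by invariance of domain. Also $H(y,0)=h_0(y)$.
- $H(A_k\times\{1\})$ and $H(A_{k-1}\times J)$ are separated from $E'$.

Define the controlled function
$$d(y)=\operatorname{dist}\big(H(\{y\}\times J),E'\big),\qquad y\in A_k .$$
Points where $d$ is below a small margin are separated from $A_{k-1}$. Within a margin of such a point, $A_k$ is a single smooth cell with controlled derivatives.

*Step 2: general position with margins.* Consider the configurations below. Each also includes $s\in J$, $x\in E$, and the equation $H(y,s)=\varphi(x)$. In type I, $y$ lies in an open $k$-cell and $e$ is a unit tangent vector to $Z$ at $z$. In the other types, $\|z-z'\|\ge\eta$. In type III, also $s'\in J$, $x'\in E$, and $\|x-x'\|\ge\eta'$. The margins $\eta,\eta'$ are chosen below.

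| Type | Further equations | Restriction | Size exponent $p$ | Codimension $\ell$ |
|---|---|---|---|---|
| I | $DH(z)e=0$ | none | $m+k+2$ | $2m$ |
| IIa | $H(z)=H(z')$ | $t'=0$ | $m+k+2$ | $2m$ |
| IIb | $H(z)=H(z')$ | $s=t$ | $m+k+2$ | $2m$ |
| IIc | $H(z)=H(z')$ | $y'=y$ | $m+3$ | $2m$ |
| III | $H(z)=H(z')$, $H(y',s')=\varphi(x')$ | none | $2m+4$ | $3m$ |

The exponent of each parameter set is a sum of contributions: $k$ for each free point of $A_k$, $k$ for $e$, one for each free time, and $m-k$ for each point of $E$. The hypotheses give $\ell\ge p+1$ in every row.

Fix the parameters. We claim that all equations in a row hold within $\delta$ with probability at most $P^C\delta^\ell$. The vectors
$$(w(z),Dw\,e),\qquad(w(z),w(z')),\qquad v(x),\qquad(v(x),v(x'))$$
have controlled densities wherever they occur. Indeed, each is a surjective linear image of the coefficients, with least singular value at least a margin. Near $M$, the $\pi$-preimage of a $\delta$-ball has volume at most $P^C\delta^m$, and $D\pi$ has $m$ singular values at least $1/2$. So the equation involving only $w$ contributes a factor $P^C\delta^m$. Conditional on $w$, the one or two equations involving $v$ contribute $P^C\delta^m$ or $P^C\delta^{2m}$. This proves the claim.

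The residuals are controlled functions of the parameters. By a union bound over a $\delta$-net, the probability that *some* configuration of a given type has all residuals at most $\delta$ is at most $P^C\delta^{\ell-p}\le P^C\delta$. A small margin $\delta$ makes this less than $1/10$.

Choose the margins in the following order, using only the uniform bounds.

First choose such a tolerance $\delta_1$ for type I. When type I is excluded, Taylor's formula gives a margin $\eta$ with
$$\|H(z)-H(z')\|\ge\tfrac12\delta_1\|z-z'\|\quad\text{if }d(y)\le\delta_1,\ \ \|z-z'\|\le2\eta. \tag{1}$$
Next choose a tolerance $\delta_2\le\delta_1$ for the three types II. Let $L$ be a controlled bound for $\mathrm{Lip}(H)$, and choose $\eta'$ with
$$4\eta'\le\delta_2,\qquad 8\eta'/\delta_1\le\eta,\qquad \eta'+8L\eta'/\delta_1\le\delta_2 .$$
Finally choose a tolerance $\delta\le\eta'$ for type III. Fix $v,w$ that exclude all five types.

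*Step 3: the relevant tracks are embedded.* We claim that, for some margin $c$,
$$\|H(z)-H(z')\|\ge c\|z-z'\|\quad\text{if }d(y)\le\delta,\text{ and either }d(y')\le\delta\text{ or }t'=0. \tag{2}$$
By (1), it suffices to rule out $\|z-z'\|\ge2\eta$ together with $\|H(z)-H(z')\|\le\delta$. If $t'=0$, this is type IIa.

Otherwise choose $(s,x)$ and $(s',x')$ attaining $d(y)$ and $d(y')$. Exclusion of type III gives $\|x-x'\|<\eta'$, so
$$\|H(y,s)-H(y',s')\|\le4\eta' .$$
Exclusion of type IIb, applied to $(y,s)$ and $(y',s')$, puts these points within $\eta$ of each other. Then (1) gives $\|y-y'\|\le8\eta'/\delta_1\le\eta$. Consequently $|t-t'|\ge\eta$, while
$$\|H(y,t)-H(y,t')\|\le\delta+8L\eta'/\delta_1\le\delta_2 .$$
This is type IIc, a contradiction.

*Step 4: product coordinates.* For $d(y)<\delta$, let $\nu(z)$ be the orthogonal complement of $DH(T_zZ)$ in $T_{H(z)}M$. Let $\Pi(z)$ be the orthogonal projector of $\mathbb R^q$ onto $\nu(z)$. Since type I is excluded, $\Pi$ has controlled derivatives through order three.

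Transport the normal spaces by Kato's equation (Kato, 1950):
$$\partial_tO=\big((\partial_t\Pi)\Pi-\Pi(\partial_t\Pi)\big)O,\qquad O(y,0)=I .$$
The coefficient is skew-symmetric, so $O$ is orthogonal, and it takes $\nu(y,0)$ onto $\nu(y,t)$. Because the propagators are orthogonal, variation of constants bounds $\partial_yO$ by the integral of the norm of the coefficient's $y$-derivative. Thus $O$ is controlled, with no exponential loss.

For a small margin $r$, define
$$U=\{(y,\xi):d(y)<\delta/2,\ \xi\in\nu(y,0),\ \|\xi\|<r\},\qquad \Psi(y,\xi,t)=\pi\big(H(y,t)+O(y,t)\xi\big).$$
Along $\xi=0$, the derivative of $\Psi$ is invertible onto the tangent space of $M$, with controlled inverse. Its second derivatives are controlled. So $\Psi$ has controlled two-sided bounds on pairs whose base points lie within a margin $\eta''$ independent of $r$. For the remaining pairs, use (2) and $r\ll c\eta''$.

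Hence $\Psi$ is a controlled embedding of the $m$-manifold $U\times(-1,2)$ onto an open subset of $M$.

*Step 5: the slide.* Choose controlled cutoffs $\chi_1,\chi_2$ with values in $[0,1]$. Require $\chi_1(y)=1$ for $d(y)\le\delta/8$ and $\chi_1(y)=0$ for $d(y)\ge\delta/4$. Require $\chi_2(0)=1$ and $\chi_2(\xi)=0$ for $\|\xi\|\ge r/2$.

For $\alpha\in[0,1]$, let $\tau_\alpha$ be the homeomorphism of $J$ that is the identity outside $[-1/2,3/2]$, sends $0$ to $\alpha$, and is linear on the two intervening intervals. Define $h_1$ in the coordinates $\Psi$ by
$$(y,\xi,t)\longmapsto\big(y,\xi,\tau_{\chi_1(y)\chi_2(\xi)}(t)\big),$$
and by the identity elsewhere. Its support is compact in the image of $\Psi$, so $h_1$ is a controlled homeomorphism.

Suppose $H(y',0)=\Psi(y,\xi,t)$ with $d(y)\le\delta/4$. By (2), $\|(y',0)-(y,t)\|\le2r/c$. For small $r$ this gives $d(y')<\delta/2$. Injectivity of $\Psi$ then forces $(y,\xi,t)=(y',0,0)$. Therefore
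$$h_1(h_0(y))=H(y,\chi_1(y))\qquad\text{for every }y\in A_k .$$
If $d(y)\ge\delta/8$, this point is at least $\delta/8$ from $E'$. Otherwise it is $H(y,1)$, which is separated from $E'$. Take $h=\varphi^{-1}h_1h_0$. ∎

## Appendix D. From Chains to Homotopies

Call a presented manifold, or its complex, *$k$-fillable* if every $L$-Lipschitz map from $\mathcal S^i$, with $0\le i\le k$ and $L\ge1$, has a $(PL)^C$-Lipschitz extension to the ball.

**Lemma 14** *Let $T$ be a $1$-fillable presentation. Suppose that, for $2\le k\le k_0$, every integral $k$-cycle $z$ bounds an integral chain of norm at most $P^C\|z\|$. Then $T$ is $k_0$-fillable.*

**Proof** Assume inductively that $T$ is $(k-1)$-fillable. Extending over one skeleton at a time gives a controlled null-homotopy of $T^{(k-1)}$ to a vertex $p$. Extend it over $T$ using the standard retractions of $\sigma\times[0,1]$ onto $\sigma\times\{0\}\cup\partial\sigma\times[0,1]$. This gives a controlled homotopy from the identity to a map $\gamma$ with $\gamma(T^{(k-1)})=p$.

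Consider a controlled map from a $k$-sphere, viewed as the boundary of a $(k+1)$-cube. After a controlled homotopy, it equals $p$ outside one face. On that face it is a simplicial map $f:(I^k,\partial I^k)\to(T,p)$ for a regular subdivision of controlled size, where $I=[0,1]$. It suffices to contract $\gamma f$ relative to the boundary.

Fix a $k$-simplex $\Delta$ in the interior of $I^k$. For an ordered $k$-simplex $\sigma$ of $T$, define the *letter* $[\sigma]:I^k\to T$ to be $\gamma|_\sigma$ on $\Delta$, under the affine identification, and $p$ elsewhere. A *word* is a concatenation of letters in equal slabs of $I^k$.

The map $\gamma f$ equals $p$ on the boundary of each small simplex, and on every simplex that $f$ collapses. Shrink each remaining simplex toward an interior point, choosing these points to have separated first coordinates. The supports then lie in disjoint slabs of margin width. Reshape them affinely and equalize the slabs. This is a controlled homotopy to a word of controlled length, whose letters sum to the cycle $z=f_*[I^k]$.

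Write $z=\partial c$ with $c$ integral and controlled. The word reduces to the empty word, through words of controlled length, by a controlled number of the following operations:

- exchange two adjacent letters;
- insert or delete adjacent, oppositely oriented copies of a simplex;
- delete $k+2$ adjacent letters forming the boundary of a $(k+1)$-simplex.

Each operation involves a subcomplex $Q$ generated by at most two simplices. The complex $Q^+=Q\cup\operatorname{cone}(Q^{(k-1)})$ is $(k-1)$-connected. By the Hurewicz theorem, the operation is an identity in $\pi_k(Q^+)$.

Only finitely many combinatorial cases occur, so fix one Lipschitz homotopy for each. Compose it with $\gamma$, extended by the constant $p$ on the cone, and rescale it to the relevant slabs. Every operation is thus a controlled homotopy, with a common bound. Concatenating them multiplies that bound by at most their number. ∎

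## Appendix E. Proofs for Theorems 4 and 6 and Corollary 7

### E.1 Covering by Two Balls

**Proposition 15** *A presented manifold of dimension $m\ge5$ that is $\lfloor m/2\rfloor$-fillable admits a controlled homeomorphism from $\mathcal S^m$.*

**Proof** Put $k_0=\lfloor m/2\rfloor$, so that $k_0\le m-3$. In the barycentric subdivision of $T$, take the subcomplex spanned by barycenters of simplices of dimension at least $k$. Its image $A_k^*\subset M$ is the dual skeleton. It has dimension and size exponent $m-k$.

In this subdivision, multiply the barycentric coordinates of the vertices in $T^{(k-1)}$ by $\Lambda$ and renormalize. This defines a homeomorphism $R_k$ of $M$. Given margins $\delta$ and $\eta$, a large controlled $\Lambda$ makes $R_k$ a controlled homeomorphism with
$$\operatorname{dist}(x,A_k^*)\ge\delta\quad\Longrightarrow\quad\operatorname{dist}(R_k(x),A_{k-1})\le\eta. \tag{3}$$
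Indeed, the total weight of those vertices at such an $x$ is at least a margin.

Choose a controlled chart $u:3\mathcal B\to M$, centered at a vertex $p$, whose image is separated from $A_1^*$. Write $V_i=u(i\mathcal B)$. We construct controlled homeomorphisms $h_k$ with
$$h_k(A_k)\subseteq V_1,\qquad 0\le k\le k_0 .$$

For $k=0$, join the vertices to $p$ by controlled paths. Apply Lemma 13 with $E=M\setminus\operatorname{int}V_1$.

For $k\ge1$, write $h=h_{k-1}$. On each $k$-cell $\sigma$, extend $h|_{\partial\sigma}$ to a map into $V_1$ by coning in the chart. By fillability, this extension is joined to $h|_\sigma$ by a controlled homotopy relative to $\partial\sigma$.

Glue these homotopies and apply $h^{-1}$. The resulting homotopy starts at the inclusion of $A_k$, fixes $A_{k-1}\subseteq h^{-1}(V_1)$, and ends in $h^{-1}(V_1)$. Lemma 13 therefore applies with $E=h^{-1}(A_k^*)$. It gives $h'$ such that $hh'(A_k)$ is separated from $A_k^*$. By (3), a suitable $R_k$ gives
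$$hR_khh'(A_k)\subseteq V_2 .$$
Shrink $V_2$ into $V_1$ radially, with support in $V_3$. This completes the induction.

The set $A^*_{k_0+1}$ has dimension $m-k_0-1\le k_0$. Apply the same induction to the barycentric subdivision. We obtain controlled embeddings $u_1,u_2:3\mathcal B\to M$ such that $u_1(2\mathcal B)$ and $u_2(2\mathcal B)$ contain margin neighborhoods of $A_{k_0}$ and $A^*_{k_0+1}$, respectively. By (3), for a suitable $R_{k_0+1}$,
$$M=R_{k_0+1}^{-1}u_1(2\mathcal B)\ \cup\ u_2(2\mathcal B).$$
Reparametrize the balls radially and apply Lemma 12(1). ∎

### E.2 Proof for Theorem 6

**Upper bound.** Take $P\ge a,b$. A controlled loop has a controlled homotopy to an edge loop of controlled length. Removing simple subloops and backtracks reduces it in a controlled number of moves. Each move is a controlled homotopy, so $T$ is $1$-fillable.

Let $z\ne0$ be an integral $k$-cycle with $2\le k\le m/2$. It has an integral filling $c_0$, and a real filling $c$ with $\|c\|\le b\|z\|$. Since $H_{k+1}(T;\mathbb R)=0$, we have $c-c_0=\partial e$ for a real chain $e$. Round $e$ down coefficientwise. Then
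$$c_0+\partial\lfloor e\rfloor=c-\partial(e-\lfloor e\rfloor)$$
is an integral filling of norm at most $P^C\|z\|$. Apply Lemma 14 and Proposition 15.

**Lower bound.** Take $P\ge2D_{\mathcal S}(M)$. The diameter of $M$ and its reciprocal are controlled, so there is a controlled homeomorphism $\mathcal S^m\to T$. The $(m-1)$-skeleton misses a ball of margin radius. Its inclusion therefore has a controlled null-homotopy, obtained by stereographic projection.

By simplicial approximation, $a$ is controlled, and every real $k$-cycle $z$ with $0<k<m$ has a filling of norm at most $P^C\|z\|$. Thus $b$ is controlled. In terms of the original $P$, this says $ab\le(PD_{\mathcal S}(M))^C$. ∎

### E.3 Proof for Theorem 4

Lemma 10 replaces $\mathcal K$ by a smooth set with a presented boundary, changing both distortions by controlled factors. By invariance of domain, this boundary is homeomorphic to $\mathcal S^{n-1}$. Theorem 6 gives the lower bound. Theorem 6 and Lemma 12(2) give the upper bound. The middle inequality follows by restricting a homeomorphism to the sphere. ∎

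### E.4 Proof for Corollary 7

Take $P=2+V$. The metric is $2$-bi-Lipschitz to one whose curvature derivatives are bounded in terms of $m$ and their order (Bemelmans et al., 1984). The new injectivity radius is at least $c(m)>0$ (Cheeger et al., 1982).

Cover $M$ by $O(P)$ small normal charts, with bump functions $\chi_i$ equal to one on balls whose concentric halves cover $M$. The map $(\chi_i,\chi_i\exp_i^{-1})_i$ is a controlled embedding with controlled derivatives through order five.

Compose it with a standard Gaussian linear map to $\mathbb R^{2m+1}$. This linear map has controlled norm with probability at least $9/10$. It sends a fixed unit vector to length at most $\delta$ with probability $O(\delta^{2m+1})$. Apply the net argument of Lemma 13 first to unit tangent vectors, which have size exponent $2m-1$. Then apply it to separated pairs, which have size exponent $2m$. We obtain a controlled embedding in $\mathbb R^{2m+1}$ whose reach is at least a margin.

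We now use the tangential triangulation theorem (Boissonnat and Ghosh, 2014; Boissonnat et al., 2018, Ch. 8). For $\mu$ below a dimensional multiple of the reach, it gives a complex with the following properties:

- its vertices form a $\mu$-net on $M$;
- its edges and altitudes are comparable to $\mu$;
- its simplices make angles $O(\mu/\mathrm{reach})$ with nearby tangent spaces;
- $\pi$ maps it homeomorphically onto $M$.

For a small margin $\mu$, this is a $P^C$-presentation. Proposition 15 gives the upper bound.

For the lower bound, $\kappa(M)\le C\,D_{\mathcal S}(M)\,\kappa(\mathcal S^m)$. The last factor is finite. Maps with small Lipschitz constant can be coned in a hemisphere. The others can be approximated simplicially at scale comparable to $1/L$, and then composed with a fixed null-homotopy of the $(m-1)$-skeleton. ∎

## Appendix F. Proof for Theorem 8

### F.1 Lower Bound and Common Setup

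Suppose $\Phi(\mathcal B)=\mathcal K^{[j]}$. Apply $\Phi\circ\mathrm{Proj}_{\mathcal B}\circ\Phi^{-1}$ to $(x,0)$ and discard the slack coordinates. This is a retraction onto $\mathcal K$ whose Lipschitz constant is at most the distortion of $\Phi$. The lower bound follows.

For the upper bounds, assume $\lambda(\mathcal K)<\infty$ and take $P\ge\lambda(\mathcal K)$. By Lemma 10, we may assume $g$ is smooth. By Lemma 9, for every sufficiently small margin $c$ there is a controlled retraction
$$\rho:\mathbb R^n\to\mathcal K_c:=\{g\le-c\}.$$
Composing a retraction with a linear contraction shows that $\mathcal K$ and $\mathcal K_c$ have controlled contractions. So do their lifts, by first shrinking the slack coordinates.

Let $M=\partial\mathcal K^{[j]}$ and $m=n+j-1$. The boundary of a compact contractible manifold of dimension at least two is connected, so $M$ is connected. Write $s=(y,t)$ with $t\in\mathbb R$. On $M$,
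$$\|\nabla^Mt\|^2=1-4t^2/\|\nabla\hat g\|^2,$$
which is at least $1/2$ when $|t|$ is below a margin. Fix a small margin $\tau$ and put $c=\tau^2$. Flowing along $\nabla^Mt$ for time $4\tau$ is a controlled isotopy that carries
$$\{t\ge-\tau\}\quad\text{into}\quad\{t\ge\tau\}. \tag{4}$$

### F.2 The Case $j\ge1$, $n+j\ge6$

By Lemmas 14 and 12(2) and Proposition 15, it suffices to fill loops and cycles in $M$ with control.

**Loops.** The set $\{t\ge\tau\}$ is a controlled graph over $\{g+\|y\|^2\le-c\}$, so it has a controlled contraction. By (4) and symmetry, the inclusions of $\{t\ge-\tau\}$ and $\{t\le\tau\}$ in $M$ have controlled null-homotopies.

The equator $\{t=0\}=\partial\mathcal K^{[j-1]}$ is connected. Chaining the balls of a fine net joins any two of its points within it by a path of controlled length.

Cut a controlled loop into a controlled number of pieces of length at most $\tau$. Mark one equator point in each piece that meets the equator. Each arc between consecutive marks lies in one of the two regions above. Join the marks within the equator to a common base point. The loop becomes a product of a controlled number of loops, each with a controlled null-homotopy. If there are no marks, the loop already lies in one region. Thus $M$ is $1$-fillable.

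**Cycles.** Use $(\widehat T,T)$ from Lemma 10. Let $X^*$ be the union of the dual blocks of the simplices of $\widehat T$ outside $T$. It is a subcomplex of the barycentric subdivision and is separated from $T$.

There is a controlled retraction $\widehat T\to X^*$. First push inward by a margin in the collar, fixing $X^*$. Then discard the barycentric coordinates of the subdivision vertices in $T$ and renormalize. Hence $X^*$ has a controlled contraction, and its augmented simplicial chain complex has a contraction with controlled integer entries.

The same holds for its block chain complex. Indeed, acyclic carriers give a left inverse to the subdivision chain map. Its entries are bounded because only finitely many combinatorial types of blocks occur in a given dimension.

Lefschetz duality identifies $C_i(\widehat T,T)$ with the block cochains $C^{m+1-i}(X^*)$, taking boundary to coboundary up to sign (Munkres, 1984, Ch. 8). Transposing the contraction shows that relative $i$-cycles, for $i\le m$, have integral relative fillings with controlled growth in norm.

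Let $z$ be an integral $k$-cycle in $T$, with $2\le k\le m/2$. The contraction of $\widehat T$ gives $z=\partial c_1$. The chain $c_1$ is a relative cycle, so $c_1=\partial e+c_2$ with $c_2$ supported in $T$. Then $\partial c_2=z$ and $\|c_2\|\le P^C\|z\|$, as required.

### F.3 The Case $j=n+1$

Here $y\in\mathbb R^n$ and $m=2n$. We construct two covering balls directly, by a variant of the graph trick of Klee (1955).

Let $R=P+1$, and choose small margins $r$ and $\epsilon$. For $\|x\|\le3R$ and $\|v\|\le3r$, define $u(x,v)=(x',y,t)\in M$ by
$$x'=\rho(x)+v,\qquad y=\epsilon(x-x'),\qquad t=\sqrt{-g(x')-\|y\|^2}.$$
We choose $r$ and $\epsilon$ so that the radicand is at least $c/4$. The inverse is
$$x=x'+y/\epsilon,\qquad v=x'-\rho(x),$$
so $u$ is a controlled embedding. If $x'\in\mathcal K_c$, the inverse formula gives $\|v\|\le\mathrm{Lip}(\rho)\|y\|/\epsilon$. For a small margin $\eta$, the image of $\{\|x\|\le R,\ \|v\|\le r\}$ therefore contains
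$$N=\{(x',y,t)\in M:\ x'\in\mathcal K_c,\ \|y\|\le\eta,\ t>0\}.$$

We next move the half $\{t\ge0\}$ into $N$. By (4), we may first move it into $\{t\ge\tau\}$, which lies over $\mathcal K_c$. The fibers of $M$ over $\{g<0\}$ are round spheres. On each fiber, apply the Möbius contraction toward the positive $t$-pole with factor $\Lambda(x)\ge1$. Choose $\Lambda$ controlled, equal to one on $\{g\ge-c/2\}$, and equal to a large controlled constant on $\mathcal K_c$.

The composite is a controlled homeomorphism $h$ of $M$ with $h(\{t\ge0\})\subseteq N$. A product of two unit balls is radially bi-Lipschitz to a ball with an absolute constant. Thus $h^{-1}u$ and its reflection in $t$ satisfy the hypothesis of Lemma 12(1), and Lemma 12(2) finishes the proof. We used an absolute number of constructions, each with an absolute exponent. ∎
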